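\documentclass{article}
\usepackage{amsmath,amssymb}

\def\RR{\mathbb R}
\def\cD{\mathcal D}
\def\cF{\mathcal F}
\def\cT{\mathcal T}
\def\cV{\mathcal V}
\def\cX{\mathcal X}
\def\ba{\mathbf a}
\def\one{\mathbf 1}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}

\newcommand{\qed}{\hfill$\square$\bigskip}
\newcommand{\raf}[1]{(\ref{#1})}
\newcommand{\proof}{\noindent {\bf Proof}.~~}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{proposition}{Proposition}

\title{A Square-Root Exponent for $0/1$-Polyhedra with Few Extreme Directions and Hardness of Generating Their Vertices from Extended Formulations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a $0/1$-polyhedron $P$ with $N$ vertices and a recession cone of dimension $r$, we ask how the cost of generating the vertices depends on $r$. The problem is easy for $r=0$ \cite{BL98} and NP-hard for unrestricted $r$ \cite{BEGT}. We show that, under the Exponential Time Hypothesis, it needs time $(\ell+N)^{\Omega(\sqrt r)}$ when $P$ is given by a linear system of length $\ell$ that may use auxiliary variables. This holds even if $P$ has only $r$ extreme directions and there are fewer than $\sqrt r$ auxiliary variables. The bound is tight: $P$ contains at most $17^r(N+r)^{3\sqrt r+1}$ points with $0/1$ coordinates, and backtracking generates its vertices within this bound times a polynomial in $\ell$. The exponent in the count of $0/1$-points is also optimal up to a constant factor, unconditionally. For systems with no auxiliary variables we prove the exponent $\Omega(\sqrt r)$ only for backtracking.

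{\bf Keywords:} $0/1$-polyhedron, vertex, extreme direction, recession cone, enumeration problem, extended formulation, Exponential Time Hypothesis.
\end{abstract}

\section{Introduction}
All polyhedra in this paper are rational, nonempty and free of lines. Such a polyhedron $P\subseteq\RR^n$ has a finite set $\cV(P)$ of \emph{vertices} and, up to positive scaling, a finite set $\cD(P)$ of \emph{extreme directions}, and $P=\conv\cV(P)+\cone\cD(P)$ (see e.g.\ \cite{S86}). The second summand is the \emph{recession cone} of $P$. Its dimension $r=r(P)$ measures how unbounded $P$ is: we have $r\le|\cD(P)|$, and $r=0$ exactly when $P$ is a polytope. We call $P$ a \emph{$0/1$-polyhedron} if $\cV(P)\subseteq\{0,1\}^n$, and we write $N=|\cV(P)|$.

\medskip

A \emph{description} of $P$ with $s\ge0$ \emph{auxiliary variables}, also called an extended formulation, is a rational linear system such that
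$$
P=\{x\in\RR^n:~Ax+A't\le b\mbox{ for some }t\in\RR^s\}.
$$
We denote its binary length by $\ell$. The \emph{vertex enumeration} problem asks for $\cV(P)$, given a description. As $N$ may be exponential in $\ell$, running time is measured in terms of $\ell+N$. Lower bounds are obtained through the following question.

\begin{description}
\item[VE-$0/1$:] Given a description of a $0/1$-polyhedron $P$ and a list $\cX$ of some of its vertices, is the list complete?
\end{description}
An enumeration algorithm answers this question if we stop it at the time by which it would have finished on a polyhedron with $|\cX|$ vertices.

\medskip

The two ends of the range of $r$ are understood. Bussieck and L\"ubbecke \cite{BL98} generate the vertices of a $0/1$-polytope with polynomial delay by backtracking over the coordinates. Their method only solves linear programs, so auxiliary variables cost it nothing. Even a linear optimization oracle is enough \cite{MM,FHMMM}. At the other end, Khachiyan et al.\ \cite{KBBEG} proved that vertex enumeration is NP-hard for unbounded polyhedra, and Boros, Elbassioni, Gurvich and Tiwary \cite{BEGT} extended this to $0/1$-polyhedra by means of the negative cycles polyhedron. They point out that their hard instances are highly unbounded. Some classes of unbounded $0/1$-polyhedra are tractable because of the structure of their constraints, e.g.\ covering polyhedra of totally unimodular $0/1$-matrices \cite{EM}. For the related problem of generating minimal transversals, a conditional superpolynomial lower bound was found recently \cite{KKW}.

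This leaves the question of how much unboundedness the hardness in \cite{BEGT} really needs. We know of no earlier bound in terms of $r$, apart from the following easy one for $m$ inequalities and $s=0$. Every vertex lies on a bounded face defined by at most $r$ of the inequalities, so the problem reduces to at most $(m+1)^r$ calls to the algorithm of \cite{BL98}.

Here we show that, when auxiliary variables are allowed, the right exponent is $\sqrt r$. Under the Exponential Time Hypothesis (ETH) \cite{IPZ}, generating the vertices of a $0/1$-polyhedron with exactly $r$ extreme directions takes time $(\ell+N)^{\Omega(\sqrt r)}$, and the problem is W[1]-hard in $r$ (Theorem \ref{t3}). Both statements hold with fewer than $\sqrt r$ auxiliary variables. For deterministic algorithms that use an optimization oracle, the exponent $\Omega(\sqrt r)$ holds unconditionally (Proposition \ref{p1}). Conversely, time $2^{O(r)}(\ell+N)^{O(\sqrt r+1)}$ suffices for every description (Theorem \ref{t4}). Behind both bounds is an extremal fact: for fixed $r\ge8$, the largest number of $0/1$-points in a $0/1$-polyhedron with $N$ vertices and $r$ extreme directions grows like $N^{\Theta(\sqrt r)}$ (Theorems \ref{t1} and \ref{t4}). For $s=0$ our upper bound applies and is tight for backtracking, but we do not prove that every algorithm needs the exponent $\Omega(\sqrt r)$.

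The proofs combine several classical devices: hashing by evaluation of polynomials \cite{RS60}, the lifting of points to a paraboloid \cite{ES86}, and Maurey's sampling argument \cite{P81}. The idea of cutting off many corners with a polytope that has few vertices goes back to Freund and Orlin \cite{FO85}.

\section{The polytope of hashed choices}\label{s2}
For a vector $w$ indexed by a finite set $S$, and for $T\subseteq S$, we write $w(T)=\sum_{\sigma\in T}w(\sigma)$. Unit vectors are denoted by $e_\sigma$.

Fix integers $k\ge2$ and $B\ge2k^3$, and a prime $q$ with $k^3B^2\le q\le2k^3B^2$. Put
$$
\Omega=\{0,\ldots,B-1\}^k,\qquad L=|\Omega|=B^k,\qquad H=\{0,\ldots,q-1\},\qquad M=kq .
$$
Note that $q\le B^3$, so $q^k\le L^3$. All constants hidden in $L^{O(1)}$ below are independent of $k$ and $B$.

We use a \emph{value} $a\in\Omega$ in two ways. As a polynomial, it gives the hash $a(h)=a_1+a_2h+\cdots+a_kh^{k-1}\bmod q$ for each $h\in H$. As a point, it has the lifting
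$$
\hat a=(\hat a_0,\ldots,\hat a_{k+1})=(1,a_1,\ldots,a_k,\|a\|_2^2)\in\RR^{k+2}_+ .
$$
Let $\kappa(a,b)=|\{h\in H:a(h)=b(h)\}|$ and $\delta(a,b)=\|a-b\|_2^2$. Then
\begin{equation}\label{e0}
\kappa(a,b)\le k-1\quad\mbox{and}\quad1\le\delta(a,b)\le kB^2\qquad\mbox{for }a\ne b .
\end{equation}
For fixed $b$, the number $\delta(a,b)$ is a linear function of $\hat a$.

Let $S$ be the set consisting of the \emph{coarse states} $\langle h,\beta\rangle$, for $h,\beta\in H$, and the \emph{fine states} $[h,a]$, for $h\in H$ and $a\in\Omega$. We call $h$ the \emph{tag} of the state. Let $S_h$ be the set of states with tag $h$, and $F_h\subseteq S_h$ the set of fine ones. Consider the polytope
\[
\Pi=\left\{(w_1,\ldots,w_k)\in(\RR^S_+)^k~\left|~
\begin{array}{ll}
(E)&\displaystyle w_c(S_h)=\sum_{c'=1}^kw_{c'}(F_h)\quad\forall~c,h\\[5mm]
(U)&w_1(S)=M
\end{array}\right.\right\}.
\]
We refer to $c\in\{1,\ldots,k\}$ as a \emph{column}. A \emph{hashed choice} is a vector $(e_{\sigma_1},\ldots,e_{\sigma_k})$ such that the states $\sigma_1,\ldots,\sigma_k$ have the same tag and exactly one of them is fine. There are $kLq^k$ hashed choices.

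If we think of each column as holding a value, then a hashed choice records the value of one column and only a hash of each of the others. A sum of hashed choices can record all the values. Namely, define $\pi_a\in\RR^S_+$ by
$$
\pi_a(\langle h,a(h)\rangle)=k-1\quad\mbox{and}\quad\pi_a([h,a])=1\qquad\mbox{for all }h\in H,
$$
and $\pi_a=0$ elsewhere. Since $\pi_a(S_h)=k$ and $\pi_a(F_h)=1$, we have
\begin{equation}\label{e1}
(\pi_{a^1},\ldots,\pi_{a^k})\in\Pi\qquad\mbox{for each of the $L^k$ tuples }\ba=(a^1,\ldots,a^k)\in\Omega^k .
\end{equation}
We now show that, with the help of only $k(k+2)$ directions, these points and the vertices of $\Pi$ can be given $0/1$ coordinates at the same time.

\begin{theorem}\label{t1}
For every $r\ge8$ there are $0/1$-polyhedra with exactly $r$ extreme directions, which are linearly independent, and with arbitrarily many vertices $N$, that contain at least $N^{\sqrt r/10}$ points with $0/1$ coordinates. They have descriptions of length $N^{O(1)}$ with no auxiliary variables.
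\end{theorem}
\proof
We need two claims, which will be used again in the next section.

\begin{claim}\label{cl1}
The non-negative solutions of $(E)$ form the cone generated by the hashed choices. Hence the vertices of $\Pi$ are the hashed choices multiplied by $M$.
\end{claim}
\proof
Every hashed choice satisfies $(E)$. Let $w\ne0$ be a non-negative solution. By $(E)$ there are $h$ and $c$ with $w_c(F_h)>0$. For each $c'\neq c$, again by $(E)$, we have $w_{c'}(S_h\setminus F_h)\ge w_c(F_h)>0$. So the support of $w$ contains that of a hashed choice. Subtract the largest multiple of it that keeps $w$ non-negative, and use induction on the size of the support. The last statement follows because each hashed choice is a $0/1$-vector with $w_1(S)=1$.
\qed

\begin{claim}\label{cl2}
There is an injective linear map $\Psi:\RR^S\times\RR^{k+2}\to\RR^{\cT}$, computable in time $L^{O(1)}$, such that $\Psi(e_\sigma,0)$ is a $0/1$-vector for every $\sigma\in S$, and $\Psi(\pi_a,\hat a)/M$ is a unit vector for every $a\in\Omega$.
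\end{claim}
\proof
We give an indexed family $\cT$ of sets $T\subseteq S$, each with a linear function $g_T$ on $\RR^{k+2}$, and put
$$
\Psi(w,\lambda)_T=w(T)-g_T(\lambda).
$$
Then $\Psi(e_\sigma,0)$ is a $0/1$-vector, whatever the sets are. Let
$$
\varphi(a,a)=q,\qquad\varphi(a,b)=k^2\delta(a,b)-(k-1)\kappa(a,b)\quad\mbox{for }a\ne b.
$$
By \raf{e0}, $\varphi(a,b)$ is an integer between $0$ and $q$, and so is every $\hat a_j$. The family has four kinds of sets.
\begin{itemize}
\item[(i)] For each $b\in\Omega$, the set $T_b=\{\langle h,b(h)\rangle:h\in H\}\cup\{[h,a]:h<\varphi(a,b)\}$. We have
$$
\pi_a(T_b)=(k-1)\kappa(a,b)+\varphi(a,b)=\left\{\begin{array}{ll}M&\mbox{if }a=b,\\ k^2\delta(a,b)&\mbox{otherwise.}\end{array}\right.
$$
Take $g_T(\lambda)=k^2(\|b\|_2^2\lambda_0-2\sum_{j=1}^kb_j\lambda_j+\lambda_{k+1})$, so that $g_T(\hat a)=k^2\delta(a,b)$.
\item[(ii)] For each $j\in\{0,\ldots,k+1\}$, the set $T=\{[h,a]:h<\hat a_j\}$. Here $\pi_a(T)=\hat a_j$. Take $g_T(\lambda)=\lambda_j$.
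\item[(iii)] For each fine state $[h,b]$, the set $T=\{[h,b]\}\cup\{[0,a]:a\ne b\}$. Here $\pi_a(T)=1$ for all $a$. Take $g_T(\lambda)=\lambda_0$.
\item[(iv)] For each coarse state $\langle h,\beta\rangle$, the set
$$T=\{\langle h,\beta\rangle\}\cup\{[h',a]:h'<k-1,~a(h)\ne\beta\}.$$
Here $\pi_a(T)=k-1$ for all $a$. Take $g_T(\lambda)=(k-1)\lambda_0$.
\end{itemize}
These values give $\Psi(\pi_a,\hat a)=Me_{T_a}$.

It remains to prove injectivity. Suppose $\Psi(w,\lambda)=0$, and let $\mu_a=w([0,a])$. The set (ii) with $j=0$ gives $\sum_a\mu_a=\lambda_0$. The sets (iii) then give $w([h,b])=\mu_b$ for all $h$ and $b$, and the sets (iv) give
$$
w(\langle h,\beta\rangle)=(k-1)\sum_{a:\,a(h)=\beta}\mu_a .
$$
Thus $w=\sum_a\mu_a\pi_a$, and the sets (ii) give $\lambda=\sum_a\mu_a\hat a$. Consequently $0=\Psi(w,\lambda)=M\sum_a\mu_ae_{T_a}$. So $\mu=0$, and $(w,\lambda)=0$.
\qed

Given $r\ge8$, let $k\ge2$ be the largest integer with $k(k+2)\le r$. Since $r<(k+1)(k+3)\le4k^2$, we have
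\begin{equation}\label{e2}
\sqrt r/2<k<\sqrt r .
\end{equation}
Let $P$ be the image of $\Pi\times(\RR_+^{k+2})^k$ under the injective linear map
$$
(w,\lambda)\mapsto\big(\Psi(w_1,\lambda_1)/M,\ldots,\Psi(w_k,\lambda_k)/M\big).
$$
By the two claims, $P$ is a $0/1$-polyhedron with $k(k+2)$ linearly independent extreme directions and $N=kLq^k$ vertices, where $L\le N\le L^5$. By \raf{e1} and Claim \ref{cl2}, the points with $w_c=\pi_{a^c}$ and $\lambda_c=\hat a^c$ are mapped to $L^k\ge N^{k/5}\ge N^{\sqrt r/10}$ distinct $0/1$-points of $P$. Gaussian elimination yields equations for the range of the map and a left inverse of it, and hence a description of $P$ of length $L^{O(1)}$ with no auxiliary variables. Finally, take the product of $P$ with an orthant of dimension $r-k(k+2)$, and let $B$ grow.
\qed

The $L^k$ points just found are not vertices. In the next section we push them slightly out of the polyhedron, and keep those that satisfy a given set of pairwise conditions.

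\section{Characterization of vertices and extreme directions of $P(\cF)$}\label{s3}
Let $\cF$ be any set of \emph{forbidden} quadruples $(c,a,c',a')$, where $c<c'$ are columns and $a,a'\in\Omega$. A tuple $\ba\in\Omega^k$ is \emph{allowed} if $(c,a^c,c',a^{c'})\notin\cF$ for all $c<c'$.

Let $\Omega^*=\Omega\cup\{*\}$, and let $\one\in\RR^{\Omega^*}$ be the characteristic vector of $\Omega$. Put $C=2kB^2L$ and $R=kC-(L-1)>0$. For $a\in\Omega$ define $\eta_a\in\RR^{\Omega^*}$ by
$$
\eta_a(b)=2\delta(a,b)\quad\mbox{for }b\in\Omega,\qquad\eta_a(*)=C-2\sum_{b\in\Omega}\delta(a,b).
$$
Then $\eta_a\ge0$, $\eta_a(\Omega^*)=C$, $\eta_a(a)=0$, and $\eta_a(b)\ge2$ for $b\in\Omega\setminus\{a\}$. Moreover, $\eta_a=\Gamma\hat a$ for a matrix $\Gamma$ that does not depend on $a$.

We work with points $p=(w,y,z,\lambda)$, where $z\in\RR$ and, for each column $c$, $w_c\in\RR^S$, $y_c\in\RR^{\Omega^*}$ and $\lambda_c\in\RR^{k+2}$. There are $k$ auxiliary variables $t_1,\ldots,t_k$, which enter through the abbreviations
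$$
\alpha=z-\sum_ct_c,\qquad\xi_c(a)=y_c(a)-t_c\quad(a\in\Omega).
$$
Let $Q(\cF)$ be the set of points $p$ that satisfy the following linear system for some $t$. Inequalities between vectors are meant componentwise.
\begin{align}
&w\in\Pi,\qquad y,z,\lambda\ge0,\qquad\textstyle\sum_cy_c(\Omega^*)-(L-1)z=R,\label{c1}\\
&\xi_c(a)\ge0&&\forall~c,a,\label{c2}\\
&\big(w_c,~y_c-y_c(a)\one,~\lambda_c\big)~\ge~\big(\alpha-\xi_c(a)\big)\,\big(\pi_a,~\eta_a,~\hat a\big)&&\forall~c,a,\label{c3}\\
&\alpha\le\xi_c(a)+\xi_{c'}(a')&&\forall~(c,a,c',a')\in\cF.\label{c4}
\end{align}
Finally, let $P(\cF)=\Phi(Q(\cF))$, where
$$
\Phi(w,y,z,\lambda)=\left(\Big(\frac{\Psi(w_c,\lambda_c)}{M}\Big)_{c=1}^k,~\Big(\frac{y_c-\Gamma\lambda_c}{R}\Big)_{c=1}^k,~\frac{z-\lambda_{1,0}}{R}\right).
$$
The linear map $\Phi$ is injective, since by Claim \ref{cl2} its first block determines $w$ and $\lambda$.

Two kinds of points will matter. Call a pair $(y,z)$ \emph{basic} if either $y$ is a unit vector and $z=0$, or $y_c=\one$ for one column $c$, the other columns of $y$ vanish, and $z=1$. There are $k(L+2)$ basic pairs. Let
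$$
X=\{(Mw,Ry,Rz,0):~w\mbox{ is a hashed choice and }(y,z)\mbox{ is basic}\}.
$$
Then $L\le|X|=k^2L(L+2)q^k\le L^6$. For $\ba\in\Omega^k$, let $p(\ba)$ be the point with
$$
w_c=\pi_{a^c},\qquad y_c=\eta_{a^c},\qquad\lambda_c=\hat a^c\quad\mbox{for all }c,\qquad z=1.
$$
Let $D$ be the set of the $k(k+2)$ unit vectors of the coordinates $\lambda$.

\begin{theorem}\label{t2}
For every $\cF$, the polyhedron $P(\cF)$ is a $0/1$-polyhedron with
\begin{eqnarray}
\cV(P(\cF))&=&\Phi(X)\cup\{\Phi(p(\ba)):~\ba\mbox{ is allowed}\},\label{e3}\\
\cD(P(\cF))&=&\Phi(D).\label{e4}
\end{eqnarray}
The sets $\Phi(X)$ and $\Phi(D)$, and a description of $P(\cF)$ with $k$ auxiliary variables, can be computed in time $L^{O(1)}$.
\end{theorem}
\proof
Let $Q'=\conv(X\cup\{p(\ba):\ba\mbox{ is allowed}\})+\cone D$. The next three claims show that $Q(\cF)=Q'$.

\begin{claim}\label{cl3}
Suppose that $p=(w,y,z,\lambda)\ge0$ satisfies $(E)$ and, for some number $\mu$,
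$$
w_1(S)=\mu M,\qquad\sum_cy_c(\Omega^*)-(L-1)z=\mu R,\qquad z\le\sum_c\min_{a\in\Omega}y_c(a).
$$
Then $\mu\ge0$ and $p\in\mu\conv X+\cone D$.
\end{claim}
\proof
By Claim \ref{cl1}, $w$ is a non-negative combination of hashed choices, with coefficients summing to $\mu M$. In particular, $\mu\ge0$. Choose numbers $z_c$ with $0\le z_c\le\min_{a\in\Omega}y_c(a)$ and $\sum_cz_c=z$. Since $y_c-z_c\one\ge0$, the pair $(y,z)$ is a non-negative combination of basic pairs. The function $\sum_cy_c(\Omega^*)-(L-1)z$ equals $1$ on every basic pair, so these coefficients sum to $\mu R$. The claim follows, because $X$ is a Cartesian product, and the convex hull of a product is the product of the convex hulls.
\qed

\begin{claim}\label{cl4}
$Q'\subseteq Q(\cF)$.
\end{claim}
\proof
We first observe that, given \raf{c1} and \raf{c2}, inequality \raf{c3} holds for every pair $(c,a)$ with $\xi_c(a)\ge2\alpha$. Indeed, in this case $\alpha-\xi_c(a)\le-\xi_c(a)/2\le0$, so the right-hand side is non-positive. The only components of the left-hand side that can be negative are $y_c(b)-y_c(a)$ with $b\in\Omega\setminus\{a\}$. For these, $\eta_a(b)\ge2$ gives
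$$
y_c(b)-y_c(a)=\xi_c(b)-\xi_c(a)\ge-\xi_c(a)\ge(\alpha-\xi_c(a))\,\eta_a(b).
$$

The points of $X$ and the points $p(\ba)$ satisfy \raf{c1}, the latter by \raf{e1} and the definition of $R$. For a point of $X$ take $t_c=\min_{a\in\Omega}y_c(a)$. Then \raf{c2} holds and $\alpha=0$, so \raf{c3} and \raf{c4} hold too.

For $p(\ba)$ with $\ba$ allowed take $t=0$. Then $\alpha=1$, $\xi_c(a^c)=0$, and $\xi_c(a)\ge2$ for $a\ne a^c$. So \raf{c3} holds with equality if $a=a^c$, and by the observation otherwise. As $\ba$ is allowed, one of the two terms on the right of \raf{c4} is at least $2$.

Finally, $Q(\cF)$ is convex, and increasing $\lambda$ violates no constraint.
\qed

\begin{claim}\label{cl5}
$Q(\cF)\subseteq Q'$.
\end{claim}
\proof
Let $p$ and $t$ satisfy \raf{c1}--\raf{c4}. For each column choose $a^c\in\Omega$ minimizing $y_c$ over $\Omega$, and put
$$
m_c=y_c(a^c)\ge0,\qquad\theta=z-\sum_cm_c=\alpha-\sum_c\xi_c(a^c).
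$$
If $\theta\le0$, then $p\in Q'$ by Claim \ref{cl3} with $\mu=1$.

Let $\theta>0$. By \raf{c2} we have $\alpha>\xi_c(a^c)+\xi_{c'}(a^{c'})$ for all $c<c'$. So, by \raf{c4}, the tuple $\ba=(a^1,\ldots,a^k)$ is allowed. Also $\alpha-\xi_c(a^c)\ge\theta$ for every $c$, and hence \raf{c3} with $a=a^c$ gives
$$
w_c-\theta\pi_{a^c}\ge0,\qquad y_c-\theta\eta_{a^c}\ge m_c\one,\qquad\lambda_c-\theta\hat a^c\ge0 .
$$
The $z$-coordinate of $p-\theta p(\ba)$ is $\sum_cm_c$. Both $p$ and $p(\ba)$ satisfy the equations in \raf{c1}. Therefore $p-\theta p(\ba)$ meets the conditions of Claim \ref{cl3} with $\mu=1-\theta$. It follows that $\theta\le1$ and
$$
p\in\theta p(\ba)+(1-\theta)\conv X+\cone D\subseteq Q' .
$$
\qed

Thus the recession cone of $Q(\cF)$ is $\cone D$, which proves \raf{e4}, and every vertex of $Q(\cF)$ lies in $X$ or is a point $p(\ba)$ with $\ba$ allowed. We check that all these points are vertices. The face $\lambda=0$ of $Q(\cF)$ is $\conv X$. Up to scaling of the coordinates $X$ consists of $0/1$-vectors, so each of them is a vertex of this face. For an allowed $\ba$, the function $\sum_cy_c(a^c)-z$ equals $-1$ at $p(\ba)$, is non-negative on $X$ and at all other points $p(\ba')$, and does not depend on $\lambda$. So it is minimized on the face $p(\ba)+\cone D$, of which $p(\ba)$ is a vertex. This proves \raf{e3}.

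By Claim \ref{cl2}, $\Phi$ maps $X$ to $0/1$-vectors. The first block of $\Phi(p(\ba))$ consists of $k$ unit vectors, and its other blocks vanish. Hence $P(\cF)$ is a $0/1$-polyhedron. The system \raf{c1}--\raf{c4} has length $L^{O(1)}$. Substituting a left inverse of $\Phi$ and adding equations for the range of $\Phi$, we get a description of $P(\cF)$ whose only auxiliary variables are $t_1,\ldots,t_k$.
\qed

\section{Generating all vertices from an extended formulation is hard with few extreme directions}
We consider the following special case of VE-$0/1$.
\begin{description}
\item[VE-$0/1(r)$:] Given a description, with fewer than $\sqrt r$ auxiliary variables, of a $0/1$-polyhedron $P$ that has exactly $r$ extreme directions, which are linearly independent, and given $\cD(P)$ and a set $\cX\subseteq\cV(P)$, decide whether $P$ has a vertex outside $\cX$.
\end{description}
By the corresponding \emph{generation problem} we mean computing $\cV(P)$ from the same input without $\cX$.

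\begin{theorem}\label{t3}
{\rm(i)} Problem VE-$0/1(r)$ is W[1]-hard with parameter $r$. Hence, unless FPT$\,=\,$W[1], the generation problem cannot be solved in time $f(r)(\ell+N)^{O(1)}$ for any computable function $f$.

{\rm(ii)} Under ETH there are constants $\gamma>0$ and $r_0$ such that, for every fixed $r\ge r_0$, the generation problem cannot be solved in time $O((\ell+N)^{\gamma\sqrt r})$.
\end{theorem}
\proof
We reduce from the problem of deciding whether a graph $G$ on $\nu$ nodes has a clique of size $k\ge2$, which is W[1]-hard with parameter $k$ \cite{DF95}. Take $B=\max\{2k^3,\lceil\nu^{1/k}\rceil\}$, so that $\nu\le L\le(2k^3)^k\nu$, and identify the nodes of $G$ with distinct elements of $\Omega$. Forbid $(c,a,c',a')$ unless $a$ and $a'$ are adjacent nodes of $G$. The allowed tuples are then the ordered $k$-cliques of $G$.

Let $P=P(\cF)$, $\cX=\Phi(X)$ and $r=k(k+2)$. By Theorem \ref{t2}, this is an instance of VE-$0/1(r)$, and $P$ has a vertex outside $\cX$ if and only if $G$ has a $k$-clique. The instance is built in time $g(k)\nu^{d}$, where $g$ is computable and $d\ge2$ is an absolute constant. This proves the W[1]-hardness. A generation algorithm decides the instance as follows. Run it for the time allowed when $N=|\cX|$; the graph has no $k$-clique exactly when the algorithm has stopped by then with output $\cX$. This proves (i).

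For (ii), recall that under ETH there is $\epsilon>0$ such that 3-colorability of graphs on $u$ nodes cannot be decided in time $O(3^{\epsilon u})$ \cite{IPZ}. We pass to cliques in the standard way (cf.\ \cite{CHKX}). Split the $u$ nodes into $k$ almost equal groups. Let the nodes of $G$ be the proper colorings of the single groups, and join two of them if they belong to different groups and their union is proper. Then $\nu\le k3^{\lceil u/k\rceil}$, and the $k$-cliques of $G$ correspond to the proper 3-colorings.

Now fix $r\ge8$ and choose $k$ as in \raf{e2}. Apply the reduction to $G$, and take the product of $P$ with an orthant of dimension $r-k(k+2)$. Since $\sqrt r<2k$, a generation algorithm with running time $O((\ell+N)^{\gamma\sqrt r})$ would decide 3-colorability in time
$$
u^{O(1)}\cdot O\big(\nu^{d+2d\gamma k}\big)=u^{O(1)}\cdot O\big(3^{(d/k+2d\gamma)u}\big).
$$
This is impossible if $\gamma=\epsilon/(4d)$ and $r$ is so large that $k>2d/\epsilon$.
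\qed

No complexity assumption is needed if $P$ is accessible only through an \emph{optimization oracle}, which takes a linear function and returns a vertex minimizing it over $P$, or reports that it is unbounded below. For $0/1$-polytopes such an oracle gives polynomial delay \cite{MM}.

\begin{proposition}\label{p1}
Let $r\ge8$. A deterministic algorithm that generates the vertices of every $0/1$-polyhedron with $r$ given extreme directions from an optimization oracle makes at least $N^{\sqrt r/12}$ calls on some polyhedra with arbitrarily large $N$.
\end{proposition}
\proof
Choose $k$ as in \raf{e2}; the product with an orthant is taken as before. Let $P_0$ be the polyhedron $P(\cF)$ in which all quadruples are forbidden. Let $P_{\ba}$ be the one in which all are forbidden except those occurring in $\ba$. By Theorem \ref{t2}, these polyhedra have the same extreme directions, and $\cV(P_\ba)=\cV(P_0)\cup\{\Phi(p(\ba))\}$.

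If the tuples $\ba$ and $\mathbf b$ differ in column $c$, then their midpoint $\frac12(p(\ba)+p(\mathbf b))$ has $y_c(a)=\delta(a^c,a)+\delta(b^c,a)\ge1=z$ for every $a\in\Omega$. By Claim \ref{cl3}, its image lies in $P_0$. Consequently,
\begin{equation}\label{e5}
\mbox{an inequality valid for $P_0$ is violated by at most one point $\Phi(p(\ba))$.}
\end{equation}
So every answer of the oracle for $P_0$ is also a correct answer for all the $P_\ba$ but at most one. On $P_0$ the algorithm must exclude every $P_\ba$, which takes at least $L^k\ge N^{k/6}\ge N^{\sqrt r/12}$ calls, where $N=|X|$.
\qed

\section{Backtracking attains the exponent $\sqrt r$}
A linear subspace of dimension $r$ contains at most $2^r$ points of $\{0,1\}^n$ (cf.\ \cite{O88}), and a $0/1$-polytope contains no $0/1$-points other than its vertices. Part (i) below treats the sum of the two. It shows that the exponent in Theorem \ref{t1} is optimal up to a constant factor, and part (ii) shows the same for Theorem \ref{t3}. Put
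$$
K(N,r)=17^r(N+r)^{3\sqrt r+1}.
$$

\begin{theorem}\label{t4}
{\rm(i)} If $V\subseteq\{0,1\}^n$ has $N\ge1$ elements and $U\subseteq\RR^n$ is a linear subspace of dimension $r$, then $\conv V+U$ contains at most $K(N,r)$ points of $\{0,1\}^n$.

{\rm(ii)} The vertices of a $0/1$-polyhedron $P$ can be generated from any description, with or without auxiliary variables, in time $K(N,r(P))\,\ell^{O(1)}$ and space $\ell^{O(1)}$.
\end{theorem}
\proof
We first prove (i). The case $r=0$ is clear, so let $r\ge1$. The affine hull of $\conv V+U$ has dimension less than $N+r$, and so it projects injectively onto some set of fewer than $N+r$ coordinates. We may therefore assume that $n\le N+r$. Put
$$
\tau=\lceil\sqrt{r/2}\,\rceil,\qquad\rho=\tfrac18(N+r)^{-1/\tau}.
$$
Let $W$ be a maximal subset of $\{u\in U:\|u\|_\infty\le1\}$ whose points are at $\|\cdot\|_\infty$-distance more than $\rho$ from each other. The balls of radius $\rho/2$ in $U$ around these points are disjoint and lie in a ball of radius $1+\rho/2$. Comparing volumes, we get
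$$
|W|\le(1+2/\rho)^r\le17^r(N+r)^{r/\tau}.
$$

\begin{claim}\label{cl6}
For every $0/1$-point $v\in\conv V+U$ there are $g\in W$ and $x^1,\ldots,x^{2\tau-1}\in V$ such that, for all $i$,
$$
v_i=\left\{\begin{array}{ll}
1&\mbox{if }g_i>\rho,\\
0&\mbox{if }g_i<-\rho,\\
\mbox{the majority of }x^1_i,\ldots,x^{2\tau-1}_i&\mbox{otherwise.}
\end{array}\right.
$$
\end{claim}
\proof
Write $v=\bar x+u$ with $\bar x\in\conv V\subseteq[0,1]^n$ and $u\in U$. Then $\|u\|_\infty\le1$, so by maximality there is $g\in W$ with $\|u-g\|_\infty\le\rho$. If $g_i>\rho$, then $v_i>\bar x_i\ge0$, so $v_i=1$. If $g_i<-\rho$, then $v_i<\bar x_i\le1$, so $v_i=0$.

For the remaining coordinates we have $|u_i|\le2\rho$. Draw $x^1,\ldots,x^{2\tau-1}$ independently from a distribution on $V$ with mean $\bar x$. Each $x^j_i$ differs from $v_i$ with probability $|u_i|$. So at such a coordinate the majority is wrong with probability at most
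$$
\binom{2\tau-1}{\tau}(2\rho)^\tau\le4^{\tau-1}(2\rho)^\tau=\frac1{4(N+r)} .
$$
As $n\le N+r$, some outcome is right at all these coordinates.
\qed

By Claim \ref{cl6}, there are at most $|W|\,N^{2\tau-1}\le17^r(N+r)^{r/\tau+2\tau-1}$ points $v$. Since $r/\tau+2\tau-1\le2\sqrt{2r}+1\le3\sqrt r+1$, this proves (i).

\medskip

For (ii) we use the backtracking of \cite{BL98}. Call a $0/1$-vector $(v_1,\ldots,v_i)$ \emph{live} if some point of $P$ begins with these coordinates. This can be tested by linear programming. The live vectors form a binary tree, which we traverse in depth-first order. The live vectors of length $i$ are the $0/1$-points in the projection of $P$ onto the first $i$ coordinates. This projection lies in a set $\conv V+U$ with $V\subseteq\{0,1\}^i$, $|V|\le N$ and $\dim U\le r(P)$. As $K$ is increasing in both arguments, (i) shows that each level of the tree has at most $K(N,r(P))$ nodes.

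Every vertex of $P$ is a live vector of length $n$. Such a vector $v$ is a vertex if and only if $d=0$ is the only vector with $v+d\in P$ and $v-d\in P$. We check this by maximizing each $d_i$ subject to these conditions, and output $v$ if all the maxima are zero.
\qed

The factor $17^r$ cannot be removed either. The construction of \cite{BEGT} turns a 3-CNF with $m$ clauses into a $0/1$-polyhedron in $\RR^{18m+1}$, described without auxiliary variables, which has more than $3m$ vertices if and only if the formula is satisfiable. A running time of $2^{o(r)}(\ell+N)^{O(\sqrt r+1)}$ would therefore decide satisfiability in time $2^{o(m)}$, contrary to ETH \cite{IPZ}.

\medskip

It remains open whether Theorem \ref{t3} holds with no auxiliary variables at all. By Theorem \ref{t1}, backtracking needs $N^{\Omega(\sqrt r)}$ steps in that case too, in every order of the coordinates. However, the variables $t_1,\ldots,t_k$ cannot simply be eliminated from our construction: by \raf{e5}, a description of $P_0$ without auxiliary variables has at least $L^k$ inequalities. On the other hand, by Theorem \ref{t3} and Proposition \ref{p1}, an algorithm with running time $f(r)(\ell+N)^{O(1)}$ for that case could not tolerate $\sqrt r$ auxiliary variables unless ETH fails, and, if deterministic, could not rely on linear optimization over $P$ alone.

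\end{document}
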